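# Rényi Privacy of the Discrete Gaussian by Doubling the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main privacy theorem behind D²P-Fed (Wang, Jia and Song, 2020): discrete Gaussian noise of scale $\sigma$ makes a lattice-valued query of sensitivity $1$ satisfy $(\alpha,\alpha/(2\sigma^2))$-Rényi differential privacy. Earlier proofs rest on a theta-function inequality, which they either assert or derive by Poisson summation. Our proof reduces every order $\alpha$ to integer orders, where the divergence is computed by translating a sum. The reduction uses only the parallelogram law and the nonnegativity of a variance. It covers every real $\alpha>1$, every $\sigma>0$ and every lattice in any dimension, with the sharp constant.

## 1 Introduction

In federated learning, a server trains a model from updates supplied by many clients. When these updates are quantized and summed by a cryptographic protocol, the noise that protects them should be discrete too. Wang, Jia and Song (2020) use discrete Gaussian noise for this purpose in their protocol D²P-Fed. Its privacy analysis rests on their Theorem 1, which gives this noise the same Rényi differential privacy (RDP) bound as continuous Gaussian noise.

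The usual proof completes a square and then needs the inequality

$$
\sum_{x\in\mathbb L}e^{-\|x-c\|^2/(2\sigma^2)}\;\le\;\sum_{x\in\mathbb L}e^{-\|x\|^2/(2\sigma^2)} \tag{$*$}
$$

for a shift $c$ that may lie outside the lattice $\mathbb L$. All of the difficulty is in $(*)$. The simplest complete proof of the privacy theorem known to us, due to Canonne, Kamath and Steinke (2020), obtains $(*)$ from the Fourier transform of the Gaussian and the Poisson summation formula. When de Medeiros et al. (2025, §1.2) formalized that argument, they reported being "not aware of any simple, alternate proof that avoids this technical machinery."

This paper gives such a proof. The theorem amounts to a bound $M(\alpha)\le e^{\rho\alpha^2}$ on a moment generating function $M$, and equality at the integers is immediate. Rounding the order up therefore proves the bound with $\alpha+1$ in place of $\alpha$ on the right. The key step is the doubling inequality $M(t)^4\le M(2t)$. Doubling $j$ times before rounding improves $\alpha+1$ to $\alpha+2^{-j}$, and the theorem follows.

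## 2 Related Work

Canonne et al. (2020, Proposition 5 and Lemma 6) proved the divergence bound on $\mathbb Z$, and their equality case includes the integer orders. Wang et al. (2020, Appendix A) express the ratio of the two sides of $(*)$ through Jacobi theta functions and state, without proof, that it is at most one. Kairouz, Liu and Steinke (2021) build on the bound to analyze sums of discrete Gaussians.

Inequality $(*)$ itself is classical in lattice theory (see Banaszczyk, 1993). Besides Poisson summation, it can be derived from the Jacobi triple product in dimension one, or from the semigroup property of the heat kernel on a torus and Cauchy–Schwarz. These routes require a product identity or a passage to integrals over a fundamental domain.

The closest work in technique is Regev and Stephens-Davidowitz (2017). If $F(c)$ denotes the left side of $(*)$ divided by the right side, they prove $F(a)^2F(b)^2\le F(a+b)F(a-b)$. Our doubling inequality is equivalent to the case $a=b$. The method of passing to sums and differences and splitting modulo $2\mathbb L$ is taken from their work (see also Aggarwal and Stephens-Davidowitz, 2017, Lemma 2.1). We prove the case we need from scratch. Iterating the exact relation $M(2t)=M(t)^4$ is also familiar from proofs of the Kac–Bernstein characterization of the continuous Gaussian (Kac, 1939).

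Our contribution is the observation that doubling and the integer orders together prove the whole privacy theorem. We have not seen this argument elsewhere.

## 3 Background and Notation

**Lattices.** Throughout, $\mathbb L$ is a discrete additive subgroup of $\mathbb R^d$ and $\|\cdot\|$ is the Euclidean norm. A ball of radius $R\ge1$ contains $O(R^d)$ points of $\mathbb L$, so all Gaussian sums below converge. The *parity* of $x\in\mathbb L$ is its class modulo $2\mathbb L$. For $\mathbb L=\mathbb Z$, this is the usual distinction between even and odd.

**Differential Privacy.** Fix a neighboring relation on datasets. A query $f$ has *sensitivity* $\Delta$ if $\|f(D)-f(D')\|\le\Delta$ for all neighbors $D,D'$.

**Definition 1 (RDP; Mironov, 2017).** For $\alpha>1$ and mass functions $P,Q$ with a common support, let

$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_{X\sim Q}\Big[\big(P(X)/Q(X)\big)^\alpha\Big].
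$$

A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha(P\|Q)\le\epsilon$ whenever $P$ and $Q$ are its output distributions on neighboring datasets.

## 4 Discrete Gaussian Mechanism

This section defines the noise and states the main theorem.

**Definition 2 (Discrete Gaussian Distribution).** For $\sigma>0$, the distribution $N_{\mathbb L}(\sigma)$ gives each $x\in\mathbb L$ a probability proportional to $e^{-\|x\|^2/(2\sigma^2)}$.

**Theorem 1 (RDP of the discrete Gaussian).** *Let $f$ take values in $\mathbb L$ and have sensitivity $\Delta$. For all real $\sigma>0$ and $\alpha>1$, the mechanism $f(\cdot)+N_{\mathbb L}(\sigma)$ is $\big(\alpha,\alpha\Delta^2/(2\sigma^2)\big)$-RDP.*

Theorem 1 of Wang et al. is the case $d=1$, $\Delta=1$. Appendix A contains the complete proof.

**Remark 1: Comparison with the Fourier proof.** The proof of Canonne et al. is short once two analytic results are granted: the evaluation of a complex Gaussian integral, and Poisson summation, which rests on the pointwise representation of a periodic function by its Fourier series. Appendix A has comparable length and imports neither. It uses no integral, derivative, complex number or dual lattice. Nor does it assume $(*)$: its bound on $M(\alpha)$ is equivalent to the required case of $(*)$.

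**Remark 2: Sharpness.** At every integer order $\alpha\ge2$, Step 1 of the proof shows that the divergence equals $\alpha\|f(D)-f(D')\|^2/(2\sigma^2)$. The constant therefore cannot be lowered.

## 5 D²P-Fed: Privacy Analysis

Since Theorem 1 holds in every dimension, it also gives the guarantee for one round of D²P-Fed (Wang et al., 2020, Corollary 3).

Fix the current model, the rotation and the participating clients. Neighboring inputs differ in the data of one client. After clipping and rotation, client $i$ holds a vector $g_i\in[-g^{\max},g^{\max}]^d$ with $\|g_i\|\le B$, where $0<g^{\max}\le B$. The interval $[-g^{\max},g^{\max}]$ carries $k$ equally spaced levels, at distance $h=2g^{\max}/(k-1)$. Each coordinate is rounded to an adjacent level, independently and without bias. The *noisy aggregate* is the sum of the rounded vectors plus an independent sample of $N_{h\mathbb Z^d}(\sigma)$.

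**Corollary 1 (RDP of the aggregate).** *If $k\ge\sqrt d+1$, the noisy aggregate is $(\alpha,8\alpha B^2/\sigma^2)$-RDP for every $\alpha>1$.*

The proof is in Appendix B. As in the original corollary, the server is assumed to observe only the aggregate. We do not revisit the masking protocol or the utility analysis.

## 6 Conclusion

The sharp RDP bound for the discrete Gaussian follows from two symmetries. Translation by a lattice vector settles the integer orders. Passing to the sum and difference of two samples lets us double the order, which carries the bound to all real orders.

## A Proof for Theorem 1

Fix neighbors $D,D'$ and put $\mu=f(D)-f(D')\in\mathbb L$. Let $Q$ be the mass function of $N_{\mathbb L}(\sigma)$. After subtracting $f(D')$, the two outputs have mass functions $P(x)=Q(x-\mu)$ and $Q(x)$. With $X\sim Q$, define

$$
\rho=\frac{\|\mu\|^2}{2\sigma^2},\qquad \ell(x)=\frac{\langle\mu,x\rangle}{\sigma^2},\qquad M(t)=\mathbb E\,e^{t\ell(X)}.
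$$

We show that $D_\alpha(P\|Q)\le\alpha\rho$. This suffices because $\|\mu\|\le\Delta$.

**Step 1: Integer orders.** For an integer $n$ and $x\in\mathbb L$, expanding the square gives

$$
Q(x-n\mu)=Q(x)\,e^{n\ell(x)-\rho n^2}.
$$

Since $n\mu\in\mathbb L$, the left side sums to $1$ over $x\in\mathbb L$. Hence $M(n)=e^{\rho n^2}$. The case $n=1$ reads $P/Q=e^{\ell-\rho}$, so for every real $\alpha>1$,

$$
(\alpha-1)\,D_\alpha(P\|Q)=\log M(\alpha)-\alpha\rho .
$$

It remains to prove $\log M(\alpha)\le\rho\alpha^2$.

**Step 2: Doubling.** Let $Y$ be an independent copy of $X$, and set $U=X+Y$ and $V=X-Y$. The map $(x,y)\mapsto(x+y,x-y)$ is a bijection from $\mathbb L^2$ onto the pairs $(u,v)\in\mathbb L^2$ of equal parity, with inverse $y=(u-v)/2$, $x=v+y$. By the parallelogram law, such a pair has probability

$$
Q(x)Q(y)\;\propto\;e^{-\|u\|^2/(4\sigma^2)}\,e^{-\|v\|^2/(4\sigma^2)} .
$$

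Thus, given their common parity $C$, the variables $U$ and $V$ are independent and identically distributed. For real $t$, put $W=\mathbb E[e^{t\ell(U)}\mid C]$. Then

$$
M(2t)\overset{(1)}{=}\mathbb E\big[e^{t\ell(U)}e^{t\ell(V)}\big]\overset{(2)}{=}\mathbb E[W^2]\;\ge\;(\mathbb E W)^2\overset{(3)}{=}M(t)^4 .
$$

Here (1) uses $U+V=2X$, (2) conditions on $C$, and (3) uses $\mathbb EW=\mathbb E\,e^{t\ell(X+Y)}=M(t)^2$.

**Step 3: Rounding.** Since $X$ is symmetric, $M(t)=\mathbb E\cosh(t\ell(X))$ is nondecreasing for $t\ge0$. Apply Step 2 a total of $j$ times, round up, and use Step 1:

$$
\log M(\alpha)\;\le\;\frac{\log M(2^j\alpha)}{4^{j}}\;\le\;\frac{\log M(\lceil2^j\alpha\rceil)}{4^{j}}\;=\;\frac{\rho\,\lceil2^j\alpha\rceil^2}{4^j}\;\le\;\rho\,(\alpha+2^{-j})^2 .
$$

Letting $j\to\infty$ completes the proof. $\qquad\blacksquare$

## B Proof for Corollary 1

We use the standard description of unbiased rounding by a random offset. A coordinate $a$ is sent to

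$$
r_u(a)=-g^{\max}+h\left\lfloor\frac{a+g^{\max}}h+u\right\rfloor,
$$

where $u$ is uniform on $[0,1)$, independently for each client and coordinate. Fix all the offsets $\mathbf u$, and use the same ones for both neighboring inputs.

The error $r_u(a)-a$ lies in $(hu-h,\,hu]$, an interval of length $h$ that does not depend on $a$. Replacing one client's vector $g$ by $g'$ therefore moves the rounded sum by at most

$$
\|g-g'\|+h\sqrt d\;\le\;2B+2B=4B .
$$

Up to a data-independent translation, this sum lies in $h\mathbb Z^d$. By Theorem 1 with $\Delta=4B$, the two conditional output distributions satisfy

$$
\sum_xP_{\mathbf u}(x)^\alpha\,Q_{\mathbf u}(x)^{1-\alpha}\le e^{8\alpha(\alpha-1)B^2/\sigma^2}.
$$

The function $(p,q)\mapsto q\,(p/q)^\alpha$ is jointly convex for $p,q>0$, being the perspective of a convex function. By Jensen's inequality, the same bound holds for the unconditional output distributions $\mathbb E_{\mathbf u}P_{\mathbf u}$ and $\mathbb E_{\mathbf u}Q_{\mathbf u}$. Taking logarithms and dividing by $\alpha-1$ gives the claim. $\qquad\blacksquare$
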